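# Fastest Mixing on a Path with Bounded Jumps and a Log-Concave Target

Claude

*Autonomous unpublished manuscript*

How quickly can a reversible Markov chain on a path mix if a single step may cover up to $k$ edges? Boyd, Diaconis, Sun, and Xiao [1] answered this for $k=1$ and the uniform stationary distribution. This note treats every $k$ and every log-concave stationary distribution. We determine the smallest possible relaxation time with an additive error of at most half a step. The error tends to zero as the relaxation time grows, uniformly in $k$ and in the distribution. For the uniform distribution on $n$ nodes we also find the exact optimum when $k=2$ and $n$ is even, and whenever $k\ge n/2$.

Fix integers $1\le k<n$ and a positive probability vector $w$ on the nodes $1,\dots,n$. We assume that $w$ is *log-concave*, meaning that $w_i^2\ge w_{i-1}w_{i+1}$. Call a stochastic matrix $P$ *admissible* if $w_iP_{ij}=w_jP_{ji}$ for all $i,j$, and $P_{ij}=0$ when $|i-j|>k$. Such a matrix is self-adjoint for the inner product $\langle f,g\rangle=\sum_iw_if_ig_i$, and has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$. Its second-largest eigenvalue modulus and its *relaxation time* are

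$$\mu(P)=\max\{\lambda_2,-\lambda_n\},\qquad \tau(P)=\frac1{1-\mu(P)}.$$

We write $\mu^\star$ and $\tau^\star$ for their minima over admissible $P$. Any one instance can be solved numerically by semidefinite programming [2]. Our aim is a formula, together with a chain that realizes it.

Cut the integers into windows of $k$ consecutive numbers, in any of the $k$ possible ways. The nonempty intersections of the windows with $\{1,\dots,n\}$, from left to right, are the *blocks* $B_1,\dots,B_N$. Here $N\ge2$, and only the two end blocks can have fewer than $k$ nodes. Let $m_r=\sum_{i\in B_r}w_i$, and put

$$p_r=\frac{m_{r+1}}{m_r+m_{r+1}},\qquad q_r=1-p_r\qquad(1\le r\le N-1).$$

Let $\sigma$ be the largest eigenvalue of the $(N-1)\times(N-1)$ matrix

$$\begin{bmatrix}0&b_1&&\\ b_1&0&\ddots&\\ &\ddots&\ddots&b_{N-2}\\ &&b_{N-2}&0\end{bmatrix},\qquad b_r=\sqrt{q_rp_{r+1}},\tag{1}$$

and let $T=1/(1-\sigma)$. Our main result is

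$$T\ \le\ \tau^\star\ \le\ T+\min\Big\{\frac12,\ \frac{C}{\sqrt T}\Big\},\tag{2}$$

where $C$ is an absolute constant. An explicit chain satisfies the upper bound. As a statement about every cut, (2) is sharp: neither the constant $1/2$ nor the order $T^{-1/2}$ can be reduced.

For $k=1$ our chain has relaxation time exactly $T$. If in addition $w$ is uniform, then $\sigma=\cos(\pi/n)$, and we recover the theorem of [1]. For uniform $w$ and arbitrary $k$, (2) gives

$$\tau^\star=\frac{2n^2}{\pi^2k^2}+\frac16+O\Big(\frac kn\Big).\tag{3}$$

Here and below, the constants in $O(\cdot)$ are absolute. We do not compute $C$, and we do not determine $\tau^\star$ exactly in general.

Beyond [1], the closest earlier work is [3] and [7]. Fill and Kahn [3] studied the birth-and-death chain with probabilities $p_r,q_r$. For a log-concave target they proved that, started at an endpoint, it is fastest at every time among monotone birth-and-death chains. For a uniform target they removed the monotonicity assumption. Jafarizadeh [7] showed that this chain minimizes $\mu$ on a path. He also showed that the optimum is unchanged when nodes are replaced by cliques, with neighboring cliques completely joined. The lower bound in (2) follows from these results, and we include a short proof only for completeness. For uniform $w$, its three-block case underlies the bandwidth bounds of [5] and [6], and partitions into more blocks are used in [8].

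The new part of (2) is the upper bound. Our neighboring blocks are far from completely joined, so a chain cannot simply forget its position within a block whenever it moves. The walk with steps $\pm k$, for instance, never leaves a residue class modulo $k$. We show that the position can nevertheless be forgotten at almost no cost.

The load balancing interpretation in [1] carries over. Suppose that processor $i$ has capacity $w_i$ and is linked to all processors within distance $k$. In each round it sends the fraction $P_{ij}$ of its load to processor $j$. For log-concave capacities, (2) gives the best relaxation time of a reversible scheme that drives the loads to be proportional to the capacities.

We turn to the proofs. For a finitely supported nonnegative sequence $a=(a_r)_{r\in\mathbf Z}$, let

$$\rho(a)=\max\Big\{2\sum_ra_ru_ru_{r+1}:\ \sum_ru_r^2=1\Big\}.$$

This is both the largest eigenvalue and the norm of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $a_r$. Extending $b$ by zero, we have $\sigma=\rho(b)$. We also extend $w$ by zero to all integers. Log-concavity then gives

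$$w_iw_{i'}\le w_jw_{j'}\qquad\text{if } j,j'\in[i,i']\text{ and } j+j'=i+i'.\tag{4}$$

The first lemma is a form of the argument of Forsythe and Straus [4]. Vector-valued test functions, in the same spirit, appear in [10]. For $F:\{1,\dots,n\}\to\mathbf R^d$, let $\operatorname{Var}F$ be the mean squared distance of $F$ from its mean under $w$.

**Lemma 1.** *If $\|F_i-F_j\|=\|H_i-H_j\|$ whenever $|i-j|\le k$, then every admissible $P$ satisfies*

$$\operatorname{Var}F-\operatorname{Var}H\le\mu(P)\,(\operatorname{Var}F+\operatorname{Var}H).$$

*Proof.* We may assume that $F$ and $H$ have mean zero. Then

$$\operatorname{Var}F-\langle F,PF\rangle=\frac12\sum_{i,j}w_iP_{ij}\|F_i-F_j\|^2,\tag{5}$$

and the right side is the same for $H$. Hence $\operatorname{Var}F-\operatorname{Var}H=\langle F,PF\rangle-\langle H,PH\rangle$. The last two terms are bounded in modulus by $\mu(P)\operatorname{Var}F$ and $\mu(P)\operatorname{Var}H$. □

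Let $K$ be the $N\times N$ tridiagonal matrix with $K_{r,r+1}=p_r$, $K_{r+1,r}=q_r$, and row sums one.

**Lemma 2.** *The matrix $K$ is stochastic and reversible with respect to $m$. Its eigenvalues are $1$ and those of the matrix (1). Moreover, $\sigma<1$, and $\mu(P)\ge\sigma$ for every admissible $P$.*

*Proof.* Reversibility is the identity $m_rp_r=m_{r+1}q_r$. For $1<r<N$, (4) gives

$$m_{r-1}m_{r+1}=\sum_{i,j\in B_r}w_{i-k}w_{j+k}\le m_r^2.$$

Thus $K_{rr}=p_{r-1}-p_r\ge0$. The two remaining diagonal entries are $q_1$ and $p_{N-1}$.

A vector $f\in\mathbf R^N$ with mean zero under $m$ is determined by its differences $d_r=f_{r+1}-f_r$. The differences of $Kf$ are

$$(Md)_r=p_{r+1}d_{r+1}+q_{r-1}d_{r-1}\qquad(1\le r\le N-1),\tag{6}$$

where terms with an index $0$ or $N$ are omitted. The matrix $M$ is diagonally similar to (1), which proves the claim about eigenvalues.

Take a mean-zero eigenvector $f$ with eigenvalue $\sigma$, and let $g$ be the mean-zero vector with differences $(-1)^rd_r$. By (6), $Kg=-\sigma g$. Identity (5), applied to $K$, gives

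$$(1-\sigma)\operatorname{Var}f=(1+\sigma)\operatorname{Var}g>0.$$

In particular, $\sigma<1$. Now regard $f$ and $g$ as functions on the nodes that are constant on blocks. Two nodes within distance $k$ lie in the same block or in neighboring blocks. So Lemma 1 applies, and it gives $\mu(P)\ge\sigma$. □

Next we construct the chain. Each node has a *position* in $\{1,\dots,k\}$ within its window. Let $X_r$ be the position of a node drawn from $w$ conditioned on $B_r$, and write

$$\theta_r(t)=\Pr(X_r=t),\qquad G_r(t)=\Pr(X_r>t).$$

Let $r<N$. Then $B_r$ contains position $k$, so $G_r(t)>0$ for $0\le t<k$. By (4), $\theta_r(t)\theta_{r+1}(t')\le\theta_r(t')\theta_{r+1}(t)$ for $t<t'$. Summing over $t'$ and adding $G_r(t)G_{r+1}(t)$ to both sides gives

$$G_r(t-1)G_{r+1}(t)\le G_r(t)G_{r+1}(t-1).$$

Thus $G_{r+1}/G_r$ is nonincreasing, and it equals $1$ at $t=0$. There is therefore a random variable $U_r$ in $\{1,\dots,k\}$, independent of $X_r$, with

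$$\Pr(U_r>t)=G_{r+1}(t)/G_r(t)\qquad(0\le t<k).\tag{7}$$

It follows that $\min\{X_r,U_r\}$ has the law of $X_{r+1}$. (This is the standard passage from the likelihood ratio order to the hazard rate order; see [9].)

Let $Q$ be the chain that resamples the current node from $w$ conditioned on the current block. Let $P^0$ be the chain that moves from position $t$ of $B_r$ as follows.

- With probability $K_{r,r+1}$, it goes to position $\min\{t,U_r\}$ of $B_{r+1}$.
- With probability $K_{r,r-1}$, it goes to $B_{r-1}$. The new position has the law of $X_{r-1}$ given $\min\{X_{r-1},U_{r-1}\}=t$.
- With probability $K_{rr}$, it takes a step of $Q$.

No move is longer than $k$. The first two moves use the same joint law in opposite directions, and $m_rp_r=m_{r+1}q_r$. So $P^0$ is admissible, as is $Q$.

Say that $t\in\{1,\dots,k-1\}$ is *active* in $B_r$ if $B_r$ contains positions $t$ and $t+1$. In that case put

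$$v_{r,t}=\frac1{G_r(t)}-\frac1{G_r(t-1)}>0.$$

Define

$$a^{(t)}_r=\sqrt{p_rq_r\,v_{r,t}/v_{r+1,t}}\tag{8}$$

if $t$ is active in both $B_r$ and $B_{r+1}$, and let $a^{(t)}_r=0$ for all other integers $r$. Finally, set

$$\nu=\max_t\rho(a^{(t)}),\qquad\delta=\max\{\nu-\sigma,0\},\qquad\widehat P=\frac{P^0+\delta Q}{1+\delta},\tag{9}$$

with $\nu=0$ when $k=1$. The matrix $\widehat P$ is admissible.

**Lemma 3.** *In (8) we have $v_{r,t}\le v_{r+1,t}$, so $a_r^{(t)}\le1/2$. Furthermore,*

$$\tau(\widehat P)=(1+\delta)T,\qquad\delta\le(1-\sigma)/2.$$

*Proof.* On functions that are constant on blocks, $P^0$ acts as $K$ and $Q$ acts as the identity. On the orthogonal complement, $Q$ vanishes. We find the matrix of $P^0$ on this complement in a weighted Helmert basis.

For $t$ active in $B_r$, let $h_{r,t}$ vanish off $B_r$ and take the value

$$h_{r,t}(x)=\frac{\mathbf 1\{x>t\}}{G_r(t)}-\frac{\mathbf 1\{x>t-1\}}{G_r(t-1)}\tag{10}$$

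at position $x$ of $B_r$. It has mean zero and squared norm $m_rv_{r,t}$. For $t<t'$, it is constant on the support of $h_{r,t'}$, so these two functions are orthogonal. Each block supplies $|B_r|-1$ functions, so together they form an orthogonal basis of the complement.

Suppose that $t$ is active in $B_{r+1}$. By (7), $\mathbf E\,h_{r+1,t}(\min\{x,U_r\})$ equals the right side of (10). This is $h_{r,t}(x)$ if $t$ is active in $B_r$. Otherwise every position of $B_r$ exceeds $t$, and the expression is zero. In the first case, Jensen's inequality gives $v_{r,t}\le v_{r+1,t}$.

The resampling move annihilates every $h_{r,t}$. Hence the only nonzero inner products $\langle h_{r,t},P^0h_{r',t'}\rangle$ are

$$\langle h_{r,t},P^0h_{r+1,t}\rangle=m_rp_rv_{r,t}$$

and their transposes. After normalization they become the numbers (8). So on the complement $P^0$ is a direct sum of tridiagonal matrices, one for each $t$, and its norm there is $\nu$.

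Since $\nu\le\sigma+\delta$, we obtain $\mu(\widehat P)=(\sigma+\delta)/(1+\delta)$. This is the formula for $\tau(\widehat P)$.

For the last claim, let $\widetilde K_{rs}=\sqrt{m_r/m_s}\,K_{rs}$. This symmetric matrix has off-diagonal entries $\sqrt{p_rq_r}$ and eigenvalues in $[-\sigma,1]$. For a nonnegative unit vector $u\in\mathbf R^N$, put $\bar u_r=(-1)^ru_r$. Then

$$2\sum_ra^{(t)}_ru_ru_{r+1}\le2\sum_r\sqrt{p_rq_r}\,u_ru_{r+1}=\frac{u^T\widetilde Ku-\bar u^T\widetilde K\bar u}{2}\le\frac{1+\sigma}2.$$

Thus $\nu\le(1+\sigma)/2$. □

This already gives the error $1/2$ in (2). To get an error that vanishes, we show that $a^{(t)}-b$ telescopes up to terms of second order. The next lemma explains why that is enough. For a sequence $a$ with values in $[0,1/2]$, write

$$W_r=1-2a_r,\qquad\overline W_r=\sum_{|j|\le5}W_{r+j}.$$

**Lemma 4.** *Let $a$ and $b$ be finitely supported nonnegative sequences with $a_r\le1/2$. Suppose that there are numbers $c\ge0$ and $E_r$ such that*

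$$|E_r|\le c\,\overline W_r,\qquad a_r-b_r\le E_r-E_{r+1}+c\,\overline W_r^{\,2}\qquad(r\in\mathbf Z).\tag{11}$$

*Then $\rho(a)-\rho(b)\le C_0\,c\,(1-\rho(a))^{3/2}$, where $C_0$ is absolute.*

*Proof.* Put $\gamma=1-\rho(a)\in[0,1]$. Take a finitely supported nonnegative unit vector $u$ with $a_{r-1}u_{r-1}+a_ru_{r+1}=(1-\gamma)u_r$ for all $r$. In terms of $g_r=u_{r+1}-u_r$, this equation reads

$$g_r-g_{r-1}=F_r-2\gamma u_r,\qquad F_r=W_{r-1}u_{r-1}+W_ru_{r+1}\ge0.\tag{12}$$

Also $\sum g_r^2=2-2\sum u_ru_{r+1}\le2\gamma$. Put

$$e_r=|g_r-g_{r-1}|,\qquad s_r=|g_r|+|g_{r-1}|.$$

By Cauchy–Schwarz, $\sum u_rs_r\le\sqrt{8\gamma}$.

We can write $g_r|g_r|-g_{r-1}|g_{r-1}|=(g_r-g_{r-1})\omega_r$ with $s_r/2\le\omega_r\le s_r$. The left side sums to zero, so (12) gives $\sum F_rs_r\le4\gamma\sum u_rs_r$. Since $e_r\le s_r$ and $e_r\le F_r+2\gamma u_r$, it follows that

$$\sum e_r^2\le\sum e_rs_r=O(\gamma^{3/2}).\tag{13}$$

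Now set $y_r=\gamma(u_r+u_{r+1})+\sum_{|j|\le6}e_{r+j}$. For $|j|\le6$ we have $|g_{r+j}-g_r|\le y_r$, and hence $e_{r+j}|g_r|\le e_{r+j}s_{r+j}+y_r^2$. From (13) and Cauchy–Schwarz we therefore get

$$\sum y_r^2=O(\gamma^{3/2}),\qquad\sum y_r|g_r|=O(\gamma^{3/2}).\tag{14}$$

For $|j|\le6$ we also have

$$u_{r+j}\le u_r+6(|g_r|+y_r)\le7(u_r+u_{r+1})+6y_r.$$

By (12), $W_r(u_r+u_{r+1})\le F_r+F_{r+1}\le2y_r$. As $W_r\le1$, we conclude that $W_ru_{r+j}\le20y_r$ for $|j|\le6$. In addition, $s_{r+j}\le2(|g_r|+y_r)$ for $|j|\le5$. By (14),

$$\sum_r\overline W_ru_rs_r=\sum_r\sum_{|j|\le5}W_ru_{r+j}s_{r+j}=O(\gamma^{3/2}),$$

$$\sum_r\overline W_r^{\,2}u_ru_{r+1}\le11\sum_r\sum_{|j|\le5}W_r^2u_{r+j}u_{r+j+1}=O(\gamma^{3/2}).$$

Finally, use $u$ as a test vector for $\rho(b)$, apply (11), and sum by parts:

$$\begin{aligned}\frac{\rho(a)-\rho(b)}2&\le\sum_r(a_r-b_r)u_ru_{r+1}\\&\le\sum_rE_ru_r(u_{r+1}-u_{r-1})+c\sum_r\overline W_r^{\,2}u_ru_{r+1}.\end{aligned}$$

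Since $|u_{r+1}-u_{r-1}|\le s_r$, the two preceding estimates finish the proof. □

**Lemma 5.** *For each $t$, the sequence $a=a^{(t)}$ in (8) and the sequence $b$ in (1) satisfy (11), for suitable $E_r$ and an absolute constant $c$.*

*Proof.* Write $v_j=v_{j,t}$ and $L_j=\log(m_j/m_{j+1})$. Call $k\log(w_i/w_{i+1})$ the *slope* of the edge $\{i,i+1\}$. Slopes are nondecreasing from left to right. If $B_j$ and $B_{j+1}$ both have $k$ nodes, then comparing $w_{i+k}$ with $w_i$ shows that $L_j$ lies between the least and greatest slopes in $B_j\cup B_{j+1}$.

Call $r$ *good* if $W_j\le1/2$ whenever $|j-r|\le4$. Fix a good $r$, and put $\eta=\sum_{|j-r|\le4}W_j$. Since $a_{r-4}$ and $a_{r+4}$ are positive, none of $B_{r-3},\dots,B_{r+4}$ is an end block. Each of them therefore has $k$ nodes. For $|j-r|\le4$, (8) gives

$$\frac12\log\frac{v_{j+1}}{v_j}+\log\cosh\frac{L_j}2=-\log(1-W_j)\le2W_j\le1.$$

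Both terms on the left are nonnegative, so

$$0\le\log(v_{j+1}/v_j)\le4W_j,\qquad L_j^2=O(W_j).\tag{15}$$

Every slope in $B_{r-1}\cup\dots\cup B_{r+2}$ lies between $L_{r-3}$ and $L_{r+3}$, and is therefore $O(\sqrt\eta)$.

For $r-1\le j\le r+2$, let $A_j(I)$ be the arithmetic mean of $w$ over the set $I$ of positions in $B_j$. Since $v_j=\theta_j(t)/(G_j(t)G_j(t-1))$, we have

$$Z_j:=\log\frac{(k-t)(k-t+1)v_j}{k}=\log\frac{A_j([1,k])}{A_j([t,k])}+\log\frac{A_j(\{t\})}{A_j([t+1,k])}.$$

On $B_j$ the function $\log w$ varies by $O(\sqrt\eta)$. So replacing each of the four logarithms of a mean by the mean of the logarithms changes $Z_j$ by $O(\eta)$.

The resulting expression is a linear combination of the slopes in $B_j$. Its coefficients are nonnegative, because a uniform point of $[t,k]$ is stochastically at least a uniform point of $[1,k]$, and every point of $[t+1,k]$ exceeds $t$. Taking all slopes equal to one shows that the coefficients sum to

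$$\frac1k\Big(\frac{t-1}2+\frac{k+1-t}2\Big)=\frac12.$$

Thus $Z_j=\psi_j/2+O(\eta)$, where $\psi_j$ is a weighted average of the slopes in $B_j$. We also have

$$Y_r:=-\log(2p_r)=\frac{L_r}2+\log\cosh\frac{L_r}2=\frac{L_r}2+O(\eta).$$

Both $\psi_r$ and $L_r$ lie in the interval $[\psi_{r-1},\psi_{r+2}]$. Its length is $2(Z_{r+2}-Z_{r-1})+O(\eta)$, which is $O(\eta)$ by (15). Hence $Z_r-Y_r=O(\eta)$.

Define $E_r=(Z_r-Y_r)/4$ for good $r$, and $E_r=0$ otherwise. For every $r$, both $E_r$ and $E_{r+1}$ are then $O(\overline W_r)$. If $r$ and $r+1$ are good, then

$$\frac{b_r}{a_r}=\sqrt{\frac{p_{r+1}v_{r+1}}{p_rv_r}}=e^{-2(E_r-E_{r+1})}\ge1-2(E_r-E_{r+1}).$$

Consequently,

$$a_r-b_r\le(1-W_r)(E_r-E_{r+1})=E_r-E_{r+1}+O(\overline W_r^{\,2}).$$

If $r$ or $r+1$ is not good, then $\overline W_r>1/2$. In this case

$$a_r-b_r-(E_r-E_{r+1})\le\tfrac12+O(\overline W_r)=O(\overline W_r^{\,2}).$$

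So (11) holds in both cases. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le k<n$, every positive log-concave $w$, and each of the $k$ cuts into blocks,*

$$T\le\tau^\star\le\tau(\widehat P)\le T+\min\{1/2,\ C/\sqrt T\}.$$

*If $\nu\le\sigma$, and in particular if $k=1$, then $P^0$ is optimal and $\mu^\star=\sigma$.*

*Proof.* The lower bound is Lemma 2. By Lemma 3, $\tau(\widehat P)-T=\delta T\le1/2$. If $\nu\le\sigma$, then $\delta=0$ and we are done. Otherwise choose $t$ with $\rho(a^{(t)})=\nu$. Lemmas 4 and 5 give

$$\delta=\nu-\sigma\le C(1-\nu)^{3/2}\le C(1-\sigma)^{3/2}=CT^{-3/2}.$$

Hence $\delta T\le C/\sqrt T$. □

**Theorem 2.** *Let $w$ be uniform.*

*(a) Formula (3) holds for all $1\le k<n$.*

*(b) If $k=2$ and $n\ge4$ is even, then $\mu^\star=\cos\phi$, where $\phi$ is the unique root in $(0,\pi/2)$ of*

$$(n/2-1)\phi+2\arctan\big(\tfrac12\tan\phi\big)=\pi.$$

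*(c) If $n/2\le k<n$, and $\varepsilon\in\{0,1\}$ has the parity of $n-k$, then*

$$\mu^\star=\frac{\sqrt{(n-k)^2-\varepsilon}}{n+\sqrt{k^2-\varepsilon}}.$$

*Proof.* We first compute $\sigma$. It is zero if $N=2$, so let $N\ge3$, and let the end blocks have $\alpha k$ and $\beta k$ nodes. The equation

$$(N-2)\phi+\arctan(\alpha\tan\phi)+\arctan(\beta\tan\phi)=\pi\tag{16}$$

has a unique root in $(0,\pi/2)$, since its left side increases from $0$ to $N\pi/2$. For $1\le r\le N-1$, put

$$x_r=\sin\big((r-1)\phi+\arctan(\alpha\tan\phi)\big)>0.$$

We have $q_1=\alpha/(1+\alpha)$ and $p_{N-1}=\beta/(1+\beta)$, while $p_r=q_r=1/2$ for $1<r<N-1$. The addition formula and (16) give $q_1x_2=x_1\cos\phi$ and $p_{N-1}x_{N-2}=x_{N-1}\cos\phi$. Set

$$d_1=\frac{x_1}{2q_1},\qquad d_{N-1}=\frac{x_{N-1}}{2p_{N-1}},\qquad d_r=x_r\quad(1<r<N-1).$$

By (6), $Md=(\cos\phi)d$. Since $M$ is nonnegative and $d$ is positive, $\sigma=\cos\phi$.

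(a) Equation (16) gives $\pi/N\le\phi\le\pi/(N-2)$, and $N-2+\alpha+\beta=n/k$. Thus $T$ is bounded when $n/k$ is bounded, and we need only consider large $n/k$. Uniformly in $\alpha\in[0,1]$,

$$\arctan(\alpha\tan\phi)=\alpha\phi+\tfrac13(\alpha-\alpha^3)\phi^3+O(\phi^5).$$

Substituting this in (16), and using $1/(1-\cos\phi)=2/\phi^2+1/6+O(\phi^2)$, we get

$$T=\frac{2n^2}{\pi^2k^2}+\frac16+\frac43\big(\alpha-\alpha^3+\beta-\beta^3\big)\frac kn+O\Big(\frac{k^2}{n^2}\Big).\tag{17}$$

Theorem 1 now gives (3).

(b) Use blocks of sizes $1,2,\dots,2,1$. Then $N=n/2+1$, and (16) is the stated equation. We have $a^{(1)}_r=1/2$ for $2\le r\le N-2$, and $a^{(1)}_r=0$ otherwise, so $\nu=\cos(2\pi/n)$. By concavity, $\arctan(\frac12\tan\phi)\ge\phi/2$, and hence $\phi\le2\pi/n$. Thus $\nu\le\sigma$, and Theorem 1 applies.

(c) Write $n-k=2\ell+\varepsilon$, so that $k\ge2\ell+\varepsilon$, and let $\mu_0$ be the claimed value. If $\ell=0$, then $k=n-1$, and the matrix with all entries $1/n$ attains $\mu_0=0$. So let $\ell\ge1$. For each parity we prove that $\mu^\star\ge\mu_0$ and give a symmetric stochastic matrix $\overline P$ with $\mu(\overline P)=\mu_0$. Afterwards we remove the jumps of $\overline P$ that are too long.

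Suppose first that $\varepsilon=0$. Blocks of sizes $\ell,k,\ell$ give $\sigma=\ell/(\ell+k)=\mu_0$, which proves the lower bound. Put $y=1/(\ell+k)$. Give $\overline P$ the entry $y$ within each end block and between each end block and the middle block. Give it the entry $(k-\ell)y/k$ within the middle block, and zero elsewhere. Its nonzero eigenvalues are those of $K$, so $\mu(\overline P)=\mu_0=\ell y$.

Suppose next that $\varepsilon=1$. Put $R=\sqrt{k^2-1}$, so that $\mu_0=2\sqrt{\ell(\ell+1)}/(n+R)$. Divide the nodes into intervals $I_1,\dots,I_5$ of sizes $\ell,1,k-1,1,\ell$. Nodes within distance $k$ lie in intervals whose indices differ by at most two. For $c,s>0$ with $c^2+s^2=1$, let $F^\xi$ take the values

$$(-c+\xi s,\ s+\xi c),\quad(-c,s),\quad(0,0),\quad(c,s),\quad(c-\xi s,\ s+\xi c)$$

on the five intervals. The distances between values whose indices differ by at most two do not depend on the sign of $\xi$. Also

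$$n\operatorname{Var}F^\xi=2(\ell+1)+2\ell\xi^2-\frac4n\big((\ell+1)s+\ell\xi c\big)^2.$$

Lemma 1, applied to $F^{-\xi}$ and $F^\xi$, yields

$$\mu^\star\ge\frac{4\ell(\ell+1)\xi sc}{(\ell+1)\big(nc^2+(k-1)s^2\big)+\ell\xi^2\big(ns^2+(k+1)c^2\big)}.$$

Let $\kappa=\sqrt{(k-1)/(k+1)}$. Choose $c^2/s^2=\kappa$, and choose $\xi>0$ so that the two terms of the denominator are equal. The bound becomes

$$\mu^\star\ge\frac{2\sqrt{\ell(\ell+1)}}{\sqrt{(n\kappa+k-1)(n/\kappa+k+1)}}=\mu_0.$$

For the construction, put

$$x=\frac2{n+R},\qquad y=\frac{x}{R-k+1},\qquad z=\big((\ell+1)\kappa-\ell\big)y,\qquad z'=(\ell+1)\kappa y.$$

For $i\in I_r$ and $j\in I_{r'}$, let $\overline P_{ij}$ be the $(r,r')$ entry of

$$\begin{bmatrix}x&x&y&0&0\\ x&z'-\ell x&z&z'&0\\ y&z&z&z&y\\ 0&z'&z&z'-\ell x&x\\ 0&0&y&x&x\end{bmatrix}.$$

The identities $R=(k+1)\kappa=(k-1)/\kappa$ and $1/y=(\ell+1)R-\ell(k-1)$ show that the rows of $\overline P$ sum to one. Since $x\le y$ and $\kappa\ge(k-1)/k\ge\ell/(\ell+1)$, we have $z'-\ell x\ge z\ge0$. So $\overline P$ is stochastic.

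Its nonzero eigenvalues come from functions with constant values $f_1,\dots,f_5$ on the intervals. On such functions that are odd under reflection of the path, $\overline P$ acts by

$$(f_1,f_2)\mapsto(\ell xf_1+xf_2,\ \ell xf_1-\ell xf_2).$$

On those that are even, it acts on the differences $d_1=f_1-f_2$ and $d_2=f_2-f_3$ by

$$(d_1,d_2)\mapsto\big((k-1)(z-y)d_2,\ \ell(x-2y)d_1\big).$$

We have $y-z=(\ell+1)(1-\kappa)y$, $2y-x=(k+1)(1-\kappa)y$, and $x=R(1-\kappa)y$. So both maps have trace zero and determinant $-\ell(\ell+1)x^2=-\mu_0^2$. Hence $\mu(\overline P)=\mu_0$. Moreover,

$$\Big(\frac xy\Big)^2=\Big(1-\frac1{k+R}\Big)^2\ge1-\frac2{2k-1}\ge\frac\ell{\ell+1},$$

so $\ell y\le\mu_0$ for this parity too.

For either parity, every jump of $\overline P$ longer than $k$ joins $\{1,\dots,\ell\}$ to $\{k+1,\dots,k+\ell\}$, or joins the mirror images of these two sets. The four sets are disjoint, because the middle interval has at least $2\ell$ nodes. Each of the corresponding $\ell\times\ell$ submatrices equals $y\mathbf 1\mathbf 1^T$. Replace each of them, and its transpose, by $\ell yI$. The new jumps have length exactly $k$, so the resulting matrix $P$ is admissible.

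The symmetric matrix $P-\overline P$ has norm at most $\ell y\le\mu_0$. It annihilates the functions that are constant on the intervals, while $\overline P$ annihilates their orthogonal complement. Therefore $\mu(P)=\mu_0$. □

It remains to justify the sharpness of (2). Take uniform $w$, $k=2$, and even $n$, and let $T$ come from the cut into blocks of sizes $2,\dots,2$. For $n=4$ we have $T=1$, while $\tau^\star=3/2$ by Theorem 2(c). So the error $1/2$ occurs. For large $n$, Theorem 2(b) shows that $\tau^\star$ is given by (17) with $\alpha=\beta=1/2$, whereas $T$ is given by (17) with $\alpha=\beta=1$. Thus

$$\tau^\star-T\sim\frac2n\sim\frac{\sqrt2}{\pi\sqrt T},$$

and the order $T^{-1/2}$ occurs as well.

## References

[1] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, Fastest mixing Markov chain on a path, *Amer. Math. Monthly* **113** (2006) 70–74.

[2] S. Boyd, P. Diaconis, and L. Xiao, Fastest mixing Markov chain on a graph, *SIAM Review* **46** (2004) 667–689.

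[3] J. A. Fill and J. Kahn, Comparison inequalities and fastest-mixing Markov chains, *Ann. Appl. Probab.* **23** (2013) 1778–1816.

[4] G. E. Forsythe and E. G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.* **6** (1955) 340–345.

[5] W. H. Haemers, Interlacing eigenvalues and graphs, *Linear Algebra Appl.* **226–228** (1995) 593–616.

[6] C. Helmberg, B. Mohar, S. Poljak, and F. Rendl, A spectral approach to bandwidth and separator problems in graphs, *Linear and Multilinear Algebra* **39** (1995) 73–90.

[7] S. Jafarizadeh, Fastest mixing reversible Markov chain: clique lifted graphs and subgraphs, arXiv:2501.02421 (2025).

[8] F. Rendl, R. Sotirov, and C. Truden, Lower bounds for the bandwidth problem, arXiv:1904.06715 (2019).

[9] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*, Springer, New York, 2007.

[10] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem, *SIAM Review* **48** (2006) 681–699.
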